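# A short proof of the error bound for $\ell_0$-penalized maximum likelihood in sparse directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of van de Geer and Bühlmann (2013) on the $\ell_0$-penalized maximum likelihood estimator of a sparse Gaussian directed acyclic graph (DAG). It bounds the Frobenius error and shows that the number of selected edges is of the right order, even when the number of nodes $p$ far exceeds the sample size $n$. We give a short proof with explicit constants. It uses one restricted isometry event, which does not involve the order of the variables, and one inequality at each node. A small addition shows that the error bound also holds without the beta-min condition.

## 1. Introduction

A Gaussian distribution has a representation as a DAG for each of the $p!$ orders of its variables. An estimator that searches over all DAGs therefore chooses its own target. Van de Geer and Bühlmann (2013, Theorem 3.1), cited below as [vdGB], proved that the $\ell_0$-penalized maximum likelihood estimator chooses a nearly sparsest representation and estimates it at the rate $(p+s_0)\log p/n$. Here $s_0$ is the smallest possible number of edges.

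Their proof treats edge weights and error variances separately. It uses four events, two of which need their own concentration argument over all permutations, and it passes through seven lemmas and four auxiliary theorems.

We treat weights and variances together, by dividing each structural equation by its error standard deviation. The excess loss at a node is then at least a square plus a single cross term. Both terms involve only the node, its estimated parents and its parents in the target DAG. It is therefore enough that the sample covariance be accurate on small sets of variables. No union bound over permutations, conditioning argument or second-order expansion of the logarithm is needed. The whole proof is in Sections 7.2–7.5. Its only external input is the classical bound on the singular values of a Gaussian matrix.

### 1.1. Relation to other work

We know of no other proof of the theorem in its full range. Two results come closest. Wang, Segarra and Uhler (2018) extend it to several DAGs under a stronger restriction on the in-degrees. Xu, Taeb, Küçükyavuz and Shojaie (2024, Theorem 2) bound the error of approximate minimizers in the coordinates used here, assuming among other things that $n\gtrsim p$ and that the covariance matrix has bounded largest eigenvalue. We need neither assumption.

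Other scores have also been studied. Aragam, Amini and Zhou (2015) treat penalized least squares through uniform control of neighbourhood regressions. Deng, Lee and Aragam (2026) treat generalized linear DAGs with a concave penalty, for $p$ at most of order $n^{1/4}$.

Our tools are known. The rescaling, which makes the Gaussian loss convex, was used in penalized regression by Städler, Bühlmann and van de Geer (2010), for DAGs by Aragam and Zhou (2015), and for a known order by Yu and Bien (2017). Deriving restricted isometry from singular value bounds goes back to Candès and Tao (2005). The count of missed edges in Section 7.3 is the idea of Lemma 7.2 in [vdGB]. Our contribution is to show that, after rescaling, restricted isometry is the only probabilistic fact required.

The extension in Section 5 also uses a likelihood ratio bound in the style of Barron and Cover (1991). We apply it at a midpoint, a device familiar from van de Geer (2000).

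### 1.2. Graphs and structural equations

By a DAG we mean a pair $(B,\Omega)$. The matrix $B=(\beta_{kj})$ is $p\times p$, its edges $\{k\to j:\beta_{kj}\ne0\}$ form no directed cycle, and $\Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$ with all $\omega_j>0$. The pair describes the equations
$$X_j=\sum_k\beta_{kj}X_k+\epsilon_j,\qquad j=1,\dots,p,$$
with independent errors $\epsilon_j\sim\mathcal N(0,\omega_j^2)$. The corresponding precision matrix is
$$\Theta(B,\Omega)=(I-B)\Omega^{-1}(I-B)^T .$$
We write $\beta_j$ for the $j$th column of $B$, and $s_B$, $s_\beta$ for the number of nonzero entries of a matrix or vector.

## 2. The setting and the estimator

Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,\Sigma_0)$ rows, where $\Sigma_0$ is nonsingular. Put $\Theta_0=\Sigma_0^{-1}$ and $\Sigma_n=X^TX/n$.

Among the DAGs with precision matrix $\Theta_0$, fix one with the fewest edges, $(B_0,\Omega_0)$. Let
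$$s_0=s_{B_0},\qquad \kappa=(p/s_0)\vee1 .$$
For $\kappa$ to be defined we take $s_0\ge1$, so that $p\ge2$.

On $\mathbb R^p$ we use the forms
$$\langle a,b\rangle=a^T\Sigma_0b,\qquad \langle a,b\rangle_n=a^T\Sigma_nb,$$
with $\|a\|^2=\langle a,a\rangle$ and $\|a\|_n^2=\langle a,a\rangle_n$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The coordinate vectors are $e_1,\dots,e_p$, and $\mathbb R^A$ is the space of vectors supported in $A$. Projections always refer to $\langle\cdot,\cdot\rangle$.

### 2.1. The penalized likelihood

Let $l_n(\Theta)=\operatorname{trace}(\Theta\Sigma_n)-\log\det\Theta$. The estimator $(\hat B,\hat\Omega)$ is any minimizer of
$$l_n(\Theta(B,\Omega))+\lambda^2s_B\qquad\text{over DAGs }(B,\Omega)\text{ with }B\in\mathcal B. \tag{2.1}$$
We write $\hat\Theta=\Theta(\hat B,\hat\Omega)$ and $\hat s=s_{\hat B}$.

The standard class $\mathcal B$ consists of all acyclic $B$ with at most $\alpha n/\log p$ parents per node. Subclasses containing $B_0$ are also allowed. We say that $\mathcal B$ *permits deletion* if replacing a column of any member by zero gives another member. The standard class has this property. So do its subclasses defined by forbidden edges, a partial order, or upper bounds on degrees or on absolute weights.

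### 2.2. Orders and their representations

For a permutation $\pi$ and a node $j=\pi_i$, let $A_j(\pi)=\{\pi_{i+1},\dots,\pi_p\}$. Call $B$ *compatible* with $\pi$ if $\beta_j\in\mathbb R^{A_j(\pi)}$ for all $j$.

Let $\tilde\beta_j(\pi)$ be the projection of $e_j$ on $\mathbb R^{A_j(\pi)}$, and let $\tilde\omega_j(\pi)=\|e_j-\tilde\beta_j(\pi)\|$. These population regressions define a DAG $(\tilde B_0(\pi),\tilde\Omega_0(\pi))$, whose number of edges we denote by $\tilde s(\pi)$.

The vectors $(e_j-\tilde\beta_j(\pi))/\tilde\omega_j(\pi)$ are the Gram–Schmidt orthonormalization of $e_{\pi_p},\dots,e_{\pi_1}$. The matrix $V$ with these columns thus satisfies $V^T\Sigma_0V=I$, that is, $VV^T=\Theta_0$. Hence
$$\Theta(\tilde B_0(\pi),\tilde\Omega_0(\pi))=\Theta_0,\qquad \tilde s(\pi)\ge s_0 . \tag{2.2}$$

Let $\hat\pi$ be any permutation with which $\hat B$ is compatible. When the argument $\pi$ is omitted, it is $\hat\pi$.

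## 3. Conditions and main result

The five conditions are those of [vdGB].

**Condition 3.1.** The diagonal entries of $\Sigma_0$ are at most $\sigma_0^2$.

**Condition 3.2.** The least eigenvalue of $\Sigma_0$ is $\Lambda_{\min}^2>0$.

**Condition 3.3.** Every column of every $B\in\mathcal B$ has at most $\alpha n/\log p$ nonzero entries.

**Condition 3.4.** Every column of every $\tilde B_0(\pi)$ has at most $\tilde\alpha n/\log p$ nonzero entries.

**Condition 3.5** (beta-min). For some $0\le\eta_1<1$ and $0<\eta_0^2<1-\eta_1$, every $\tilde B_0(\pi)$ has at least $(1-\eta_1)\tilde s(\pi)$ entries whose absolute value exceeds
$$\tau=\sqrt{\kappa\log p/n}\,\big/\,\eta_0 .$$

Besides the Frobenius error we use the relative error
$$D=\sum_{j=1}^p\frac{\|\hat\beta_j-\tilde\beta_j\|^2+(\hat\omega_j-\tilde\omega_j)^2}{\hat\omega_j^2}.$$
Let $\alpha_0=(4/p)\wedge0.05$.

**Theorem 3.1.** *Let $\lambda^2=c\,\kappa\log p/n$ with $c\ge2304/(1-\eta_1)$. Assume Conditions 3.1–3.5 with*
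$$\alpha+2\tilde\alpha\le\frac1{576} \tag{3.1}$$
*and*
$$\eta_0^2\le\frac{(1-\eta_1)\Lambda_{\min}^2}{24\,c\,\sigma_0^2}. \tag{3.2}$$
*With probability at least $1-\alpha_0$, the following hold for every minimizer of (2.1) and every compatible $\hat\pi$:*
$$D+4\lambda^2\hat s\le12\lambda^2s_0, \tag{3.3}$$
$$\frac{1-\eta_1}{2}\,s_0\le\frac{1-\eta_1}{2}\,\tilde s\le\hat s\le3s_0 . \tag{3.4}$$
*On the same event, for the standard class and for every class that permits deletion,*
$$\|\hat B-\tilde B_0\|_F^2+\|\hat\Omega-\tilde\Omega_0\|_F^2\le48\sigma_0^2\big(\Lambda_{\min}^{-2}\vee9\sigma_0^2\big)\,\lambda^2s_0 . \tag{3.5}$$
*If $\lambda^2s_0\le1/48$, then (3.5) holds for every class $\mathcal B$.*

**Remark 3.1.** For fixed $c$, the requirements (3.1) and (3.2) only ask that $\alpha,\tilde\alpha,\eta_0$ lie below constants. The tuning parameter is $\lambda^2\asymp(p/s_0\vee1)\log p/n$. The conclusions are a squared Frobenius error $\mathcal O(\lambda^2s_0)$ and $\hat s\asymp\tilde s\asymp s_0$. This is Theorem 3.1 of [vdGB]. The qualification on $\mathcal B$ in (3.5) cannot be dropped, as Section 4.2 shows.

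## 4. A discussion of the conditions

### 4.1. The constants

The sparsity threshold (3.1) is universal, while that of [vdGB, Theorem 7.4] depends on $\Lambda_{\min}/\sigma_0$. No separate assumption that $n$ or $p$ be large is made. Our lower bound on $c$ depends on $\eta_1$, as does the requirement on $\lambda$ in [vdGB, Lemma 7.6]. Theorem 5.1 removes this dependence.

### 4.2. Upper bounds for the noise variances

Passing from (3.3) to (3.5) requires an upper bound on the $\hat\omega_j$. Such a bound is part of the event $\mathcal T_0$ of [vdGB], but their Lemma 7.5 verifies only the lower bound. For classes that permit deletion the upper bound is immediate. Their definition of the estimator, read literally, admits any subclass containing $B_0$, and in that generality the Frobenius bound is false.

Here is an example. Take $m=n^2$ and $p=2m$, and let
$$X_{2i-1}=\epsilon_{2i-1},\qquad X_{2i}=X_{2i-1}+\epsilon_{2i},\qquad i=1,\dots,m,$$
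with unit error variances. Every order gives one edge per pair, of weight $1$ or $1/2$. So $s_0=m$. For large $n$ the conditions on $\Sigma_0$ hold with $\eta_1=0$ and any fixed small $\tilde\alpha,\eta_0$.

Let $\mathcal B$ consist of $B_0$ and all matrices $B$ that are supported within the support of $B_0$ and have $\beta_{12}=n+1$. Condition 3.3 holds for large $n$. After minimization over $\Omega$, the criterion is
$$p+\sum_j\log\|e_j-\beta_j\|_n^2+\lambda^2s_B .$$
Compare $B_0$ with the matrix that has $\beta_{12}=n+1$ and least squares weights on the other edges. The penalty does not increase. The term of node 2 increases by $2\log n+o_P(1)$. The other terms decrease in total by
$$-\sum_{i=2}^m\log(1-R_i^2)\ge\sum_{i=2}^mR_i^2=n+\mathcal O_P(\sqrt n).$$
Here $R_i$ is the cosine of the angle between the sample vectors $\epsilon_{2i-1}$ and $\epsilon_{2i}$, so the $R_i^2$ are independent, lie in $[0,1]$ and have mean $1/n$.

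With probability tending to one, therefore, $B_0$ is not a minimizer and $\hat\beta_{12}=n+1$. Then $\|\hat B-\tilde B_0\|_F^2\ge n^2$, whereas $\lambda^2s_0\asymp n\log n$ for any fixed $c$. Reversing the edge to obtain an equivalent DAG does not help, since $\hat\omega_2^2$ remains of order $n^2$.

## 5. The case without a beta-min condition

The next result is a complement. It is not used in the proof of Theorem 3.1.

**Theorem 5.1.** *Assume Conditions 3.1–3.4 and (3.1). Let $\lambda^2=c\,\kappa\log p/n$ with $c\ge1200$. With probability at least $1-\alpha_0$, inequality (3.3) holds, and (3.5) holds in the cases listed in Theorem 3.1. If Condition 3.5 and (3.2) are also satisfied, then (3.4) holds on the same event.*

Thus the error bound and the bound $\hat s\le3s_0$ need no assumption on signal strength. The beta-min condition serves only to bound $\tilde s$ by a multiple of $\hat s$.

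## 6. Conclusions

The theorem of van de Geer and Bühlmann is a deterministic consequence of restricted isometry of $\Sigma_n$ relative to $\Sigma_0$. The unknown order causes no probabilistic difficulty, because the comparison at a node involves only a small set of variables, whichever order produced that set. The proof of Theorem 3.1 uses Gaussianity only in Lemma 7.3. It therefore applies to any sampling scheme under which the event $\mathcal T$ below is likely.

## 7. Proofs

### 7.1. An outline

Lemma 7.1 bounds the excess loss at one node on an event $\mathcal T$. Summing over the nodes bounds $D$ in terms of $\tilde s$. Lemma 7.2 bounds $\tilde s$ in terms of $D$, and Lemma 7.3 shows that $\mathcal T$ is likely. Section 7.5 combines the three.

### 7.2. Bounds on a single event

Put $\lambda_0^2=576\log p/n$. Let $\mathcal T$ be the event that, for every $S\subseteq\{1,\dots,p\}$ with $\lambda_0^2|S|\le1$,
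$$|\langle a,b\rangle_n-\langle a,b\rangle|\le\tfrac12\lambda_0\sqrt{|S|}\,\|a\|\,\|b\|\qquad\text{for all }a,b\in\mathbb R^S .$$
On $\mathcal T$, such vectors satisfy in particular $\frac12\|a\|^2\le\|a\|_n^2\le\frac32\|a\|^2$.

For a vector $a$ with positive $j$th coordinate, define
$$f_j(a)=\|a\|_n^2-2\log(e_j^Ta).$$
Every DAG has $\det(I-B)=1$, so
$$l_n(\Theta(B,\Omega))=\sum_{j=1}^pf_j\Big(\frac{e_j-\beta_j}{\omega_j}\Big). \tag{7.1}$$

**Lemma 7.1.** *Let $j\notin A$, let $\beta^*$ be the projection of $e_j$ on $\mathbb R^A$, and let $\omega^*=\|e_j-\beta^*\|$. For $\beta\in\mathbb R^A$ and $\omega>0$, put*
$$u=\frac{e_j-\beta}{\omega},\qquad v=\frac{e_j-\beta^*}{\omega^*},\qquad k=1+s_\beta+s_{\beta^*}.$$
*Then*
$$\|u-v\|^2=\frac{\|\beta-\beta^*\|^2+(\omega-\omega^*)^2}{\omega^2}. \tag{7.2}$$
*If $\lambda_0^2k\le1$, then on $\mathcal T$,*
$$f_j(u)-f_j(v)\ge\tfrac14\|u-v\|^2-\lambda_0^2k. \tag{7.3}$$

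*Proof.* The vector $v$ has norm one and is orthogonal to $\mathbb R^A$. Hence
$$d:=u-v=\Big(\frac{\omega^*}{\omega}-1\Big)v+\frac{\beta^*-\beta}{\omega}$$
is an orthogonal decomposition. This gives (7.2), and also $\langle d,v\rangle=\omega^*/\omega-1$.

The vectors $d$ and $v$ are supported in a common set of at most $k$ nodes. Using first $\log x\le x-1$ and then $\mathcal T$, we get
$$\begin{aligned}
f_j(u)-f_j(v)&=\|d\|_n^2+2\langle d,v\rangle_n-2\log(\omega^*/\omega)\\
&\ge\|d\|_n^2+2\big(\langle d,v\rangle_n-\langle d,v\rangle\big)\\
&\ge\tfrac12\|d\|^2-\lambda_0\sqrt k\,\|d\|\\
&\ge\tfrac14\|d\|^2-\lambda_0^2k .\qquad\square
\end{aligned}$$

The lemma is deterministic on $\mathcal T$, so $A$, $\beta$ and $\omega$ may depend on the data. We apply it with $A=A_j(\hat\pi)$ and
$$u_j=\frac{e_j-\hat\beta_j}{\hat\omega_j},\qquad v_j=\frac{e_j-\tilde\beta_j}{\tilde\omega_j}.$$
By (7.2), $D=\sum_j\|u_j-v_j\|^2$.

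To check the size requirement, note that $\tilde s\ge s_0\ge1$, so Condition 3.4 forces $\log p/n\le\tilde\alpha$. Conditions 3.3 and 3.4 and (3.1) then give
$$\lambda_0^2\big(1+s_{\hat\beta_j}+s_{\tilde\beta_j}\big)\le576(\alpha+2\tilde\alpha)\le1. \tag{7.4}$$

By (7.1), (2.2) and the fact that $B_0\in\mathcal B$,
$$\sum_j\big[f_j(u_j)-f_j(v_j)\big]=l_n(\hat\Theta)-l_n(\Theta_0)\le\lambda^2(s_0-\hat s). \tag{7.5}$$
Summing (7.3) over $j$, we conclude that on $\mathcal T$,
$$\tfrac14D+\lambda^2\hat s\le\lambda^2s_0+\lambda_0^2(p+\hat s+\tilde s). \tag{7.6}$$

### 7.3. Using the beta-min condition

**Lemma 7.2.** *Let $\lambda^2=c\,\kappa\log p/n$. Under Conditions 3.1, 3.2 and 3.5 and (3.2),*
$$(1-\eta_1)\tilde s\le\hat s+\frac{(1-\eta_1)D}{24\lambda^2}. \tag{7.7}$$

*Proof.* Let $N$ be the number of pairs $(k,j)$ with $|\tilde\beta_{kj}|>\tau$ and $\hat\beta_{kj}=0$. Condition 3.5 gives $(1-\eta_1)\tilde s\le\hat s+N$.

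For each such pair, the $k$th coordinate of $u_j-v_j$ is $\tilde\beta_{kj}/\tilde\omega_j$. Since $\tilde\omega_j\le\|e_j\|\le\sigma_0$ and $\tau^2=\lambda^2/(c\eta_0^2)$,
$$D\ge\Lambda_{\min}^2\sum_j\|u_j-v_j\|_2^2\ge N\,\frac{\Lambda_{\min}^2\lambda^2}{c\,\eta_0^2\sigma_0^2}\ge N\,\frac{24\lambda^2}{1-\eta_1}.\qquad\square$$

### 7.4. The set $\mathcal T$

We use the following result of Davidson and Szarek (2001, Theorem II.13); see also Vershynin (2012, Corollary 5.35). Let $Z$ be an $n\times k$ matrix of independent standard normal variables, with $k\le n$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt k+t$ of $\sqrt n$.

**Lemma 7.3.** $\mathbb P(\mathcal T^c)\le2/(p^6-1)\le\alpha_0$.

*Proof.* Fix $S$ of size $k\ge1$ with $\lambda_0^2k\le1$; in particular $k\le n$. Let $X_S$ consist of the columns of $X$ in $S$, and let $\Sigma_S$ be the corresponding principal submatrix of $\Sigma_0$. Then $Z=X_S\Sigma_S^{-1/2}$ has independent standard normal entries.

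Take $t^2=14k\log p$, and note that $(\log2)^{-1/2}+\sqrt{14}<5$. With probability at least $1-2p^{-7k}$, the singular values of $Z/\sqrt n$ differ from $1$ by at most
$$\delta=5\sqrt{k\log p/n}=\tfrac5{24}\lambda_0\sqrt k\le\tfrac5{24}.$$
In that case $Z^TZ/n-I$ has operator norm at most
$$2\delta+\delta^2\le\tfrac{12}5\delta=\tfrac12\lambda_0\sqrt k .$$
Evaluating its bilinear form at $\Sigma_S^{1/2}a$ and $\Sigma_S^{1/2}b$ gives the inequality required for $S$.

There are at most $p^k$ sets of size $k$, and $\sum_{k\ge1}2p^{-6k}=2/(p^6-1)$. $\square$

### 7.5. Collecting the results

*Proof of Theorem 3.1.* By Lemma 7.3 it suffices to argue on $\mathcal T$.

*The bounds (3.3) and (3.4).* We have $p\le\kappa s_0$ and $\kappa\ge1$. The choice of $c$ gives $\kappa\lambda_0^2\le(1-\eta_1)\lambda^2/4$. Together with (7.7), these yield
$$\lambda_0^2(p+\hat s+\tilde s)\le\frac{\lambda^2}4\big(s_0+\hat s+(1-\eta_1)\tilde s\big)\le\frac{\lambda^2}4(s_0+2\hat s)+\frac D{96}.$$
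Inserting this into (7.6) and multiplying by $8$ gives $\frac{23}{12}D+4\lambda^2\hat s\le10\lambda^2s_0$, which implies (3.3).

From (3.3) we get $\hat s\le3s_0$ and $D\le12\lambda^2s_0\le12\lambda^2\tilde s$. Then (7.7) gives $\hat s\ge(1-\eta_1)\tilde s/2$. This proves (3.4).

*The bound (3.5).* In each of the two cases of the theorem, $\hat\omega_j\le2\sigma_0$ for all $j$:

* Suppose $\mathcal B$ permits deletion. Optimality in $\omega_j$ gives $\hat\omega_j^2=\|e_j-\hat\beta_j\|_n^2$, so node $j$ contributes $1+\log\hat\omega_j^2+\lambda^2s_{\hat\beta_j}$ to (2.1). With its parents deleted and its variance refitted, it would contribute $1+\log\|e_j\|_n^2$. Hence $\hat\omega_j^2\le\|e_j\|_n^2\le\frac32\sigma_0^2$.
* Suppose $\lambda^2s_0\le1/48$. Then $(1-\tilde\omega_j/\hat\omega_j)^2\le D\le1/4$, so $\hat\omega_j\le2\tilde\omega_j\le2\sigma_0$.

It follows that $|\hat\omega_j^2-\tilde\omega_j^2|\le3\sigma_0|\hat\omega_j-\tilde\omega_j|$. Also $\|\hat\beta_j-\tilde\beta_j\|_2\le\|\hat\beta_j-\tilde\beta_j\|/\Lambda_{\min}$. By the definition of $D$,
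$$\|\hat B-\tilde B_0\|_F^2+\|\hat\Omega-\tilde\Omega_0\|_F^2\le4\sigma_0^2\big(\Lambda_{\min}^{-2}\vee9\sigma_0^2\big)D,$$
and (3.3) gives (3.5). $\square$

### 7.6. Proof of Theorem 5.1

The aim is to remove $\tilde s$ from (7.6). We do so by passing through the population regression on the selected parents.

Consider a fixed permutation $\pi$ and a fixed graph $G$ with $|G|$ edges and parent sets $S_j\subseteq A_j(\pi)$. Let $v_j(\pi)$ and $w_j(G)$ be the vector $v$ of Lemma 7.1 for $A=A_j(\pi)$ and for $A=S_j$, respectively. Let $M$ have columns $m_j=(v_j(\pi)+w_j(G))/2$. This matrix is triangular in the order $\pi$ and has positive diagonal. So $\Theta_{\pi,G}=MM^T$ is a nonrandom precision matrix, and $l_n(\Theta_{\pi,G})=\sum_jf_j(m_j)$.

The likelihood ratio $\exp\{\frac n2[l_n(\Theta_0)-l_n(\Theta_{\pi,G})]\}$ has mean one. By Markov's inequality, the bound
$$l_n(\Theta_{\pi,G})-l_n(\Theta_0)\ge-12(p+|G|)\frac{\log p}n \tag{7.8}$$
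fails with probability at most $p^{-6(p+|G|)}$. Summed over all pairs $(\pi,G)$, these probabilities are at most
$$p^p\sum_{s\ge0}p^{2s}p^{-6(p+s)}\le2p^{-5p}.$$
For $p\ge2$ we have $2/(p^6-1)+2p^{-5p}\le\alpha_0$. We may therefore assume that $\mathcal T$ holds and that (7.8) holds for all pairs.

Now take $\pi=\hat\pi$ and let $G$ be the graph of $\hat B$. Lemma 7.1 with $A=S_j$ compares $u_j$ with $w_j$. Its proof uses $k$ only as a bound on the size of a common support, which here is $\{j\}\cup S_j$. Hence
$$f_j(u_j)-f_j(w_j)\ge\tfrac14\|u_j-w_j\|^2-\lambda_0^2(1+|S_j|).$$
The parallelogram law and convexity of $-\log$, followed by $\mathcal T$ and (7.4), give
$$f_j(w_j)+f_j(v_j)-2f_j(m_j)\ge\tfrac12\|w_j-v_j\|_n^2\ge\tfrac14\|w_j-v_j\|^2 .$$
Add these two inequalities and use $\|u_j-w_j\|^2+\|w_j-v_j\|^2\ge\frac12\|u_j-v_j\|^2$. The result is
$$f_j(u_j)-f_j(v_j)\ge\tfrac18\|u_j-v_j\|^2-\lambda_0^2(1+|S_j|)+2\big[f_j(m_j)-f_j(v_j)\big].$$
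Summing over $j$ and applying (7.5) and (7.8), we obtain
$$\tfrac18D+\lambda^2\hat s\le\lambda^2s_0+600(p+\hat s)\frac{\log p}n\le\lambda^2s_0+\frac{\lambda^2}2(s_0+\hat s),$$
where the last step uses $c\ge1200$ and $p\le\kappa s_0$. This is (3.3).

In Section 7.5, (3.5) was deduced from (3.3) on $\mathcal T$ without Condition 3.5, and (3.4) was deduced from (3.3) and Lemma 7.2. Neither deduction used the lower bound on $c$, so both apply here. $\square$
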